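# Dimension-Free Global Minimization of Nearly Convex Finite Sums Using Graduated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training objectives often consist of a convex part and a sum of non-convex losses. The Graduated Optimization Algorithm (GOA) is known to reach the global optimum when the smoothed versions of the objective are assumed to be "nice". This paper assumes instead that the sum of the losses is within a factor $1+\eta$ of an unknown convex function. Earlier polynomial-time methods for such problems need $\eta$ to vanish as the dimension $d$ grows, which is unavoidable when the objective is a black box. We remove this barrier for sums of nonnegative losses, each of which reads the parameters through $k$ inner products. A new algorithm, CA-GOA, learns the covariance of the smoothing noise and tolerates $\eta$ of order $1/(k\kappa)$ in every dimension, where $\kappa$ is the condition number of the hidden convex problem. It reaches the value $(1+O(\sqrt{k\kappa\eta}))\inf F+\varepsilon$ in $O(\log(1/\varepsilon))$ stages of polynomial cost. The data are arbitrary and the losses may be discontinuous. A proximal version handles smooth non-convex hidden functions. Four lower bounds show that access to the inner products and the restrictions on $k$, $\kappa$ and $\eta$ are all needed. In particular, for well-conditioned linear models the tolerance is optimal up to a constant factor unless NP = RP.

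## 1 Introduction

Many learning tasks take the form

$$\min_{w\in\mathbb R^d}F(w)=h(w)+f(w),\qquad f(w)=\sum_{i=1}^nf_i(w),\tag{1}$$

where $h$ is a convex regularizer or constraint and $f_i\ge0$ is the loss of the $i$-th sample. For example, $h(w)=\frac\lambda2\|w\|^2$ and $f_i(w)=\frac1n\min\{(y_i-w^\top x_i)^2,\tau^2\}$ give the robust least squares support vector machine (SVM). Truncation limits the influence of outliers, but it creates local optima.

Graduated optimization [4] tries to avoid local optima by minimizing smoothed objectives while the smoothing radius shrinks. Hazan et al. [13] proved global convergence of their method GradOpt for *nice* functions, whose smoothed versions are locally strongly convex and have slowly moving minimizers. Chen, Zhou and Zhang [5] proposed to smooth only $f$, and used variance-reduced inner solvers in their algorithms SVRG-GOA and PSVRG-GOA. They asked how to obtain global optima beyond the nice functions. The later relaxations of Sato and Iiduka [19] and of Vardhan and Stich [24] still make assumptions on the outcome of the smoothing.

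A natural assumption on the objective itself is that it is close to a convex function. Applegate and Kannan [1] and Belloni et al. [3] obtain accuracy $\varepsilon$ when the additive error is about $\varepsilon/d$. Mangoubi and Vishnoi [16] allow a relative error $\tilde O(1/d)$. Singer and Vondrák [20] prove that a constant relative error forces exponentially many value queries. Risteski and Li [18] show that the additive threshold for Lipschitz functions is $\tilde\Theta(\max\{\varepsilon^2/\sqrt d,\varepsilon/d\})$. Jin et al. [14] find a threshold proportional to $1/d$ for reaching local minima of a smooth non-convex function. In high dimension, therefore, this theory covers only vanishingly small perturbations.

Those lower bounds treat $f$ as a black box. In Problem (1), however, each loss usually depends on $w$ through a few inner products, and the learner sees them. We show that this information removes the dimension from the tolerance. No single $f_i$ has to be close to convex. To our knowledge, no earlier method tolerates a constant relative error on this class, even for linear models whose objective is close to $\|w-w_*\|^2$.

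Several ingredients come from earlier work. Gaussian smoothing of perturbed functions is used in [14], and non-isotropic Gaussians in [12, 15, 21]. Our gradient estimator is a likelihood-ratio estimator in the sense of Williams [25]. The matrices $xx^\top/x^\top\Sigma x$ appear in the scalings of Tyler [22] and Forster [10]. Online learning over matrices is used against outlying directions in robust statistics [8], and our two regret bounds are standard [9, 26]. The new step is to bound the non-convexity of the smoothed sum by an observable matrix, and to learn the smoothing covariance against that matrix.

**Main Contributions.**

- CA-GOA tolerates a relative error of order $1/(k\kappa)$, independently of $d$, $n$ and the data (Theorem 3.4). When $\inf F=0$, it converges linearly to the global optimum.
- A proximal version gives dimension-free guarantees when the hidden function is smooth and non-convex (Theorem 4.1). It applies to the robust SVM with adversarially corrupted samples.
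- The result fails if the inner products are hidden or if $k$ is unrestricted. Under standard complexity assumptions, it also fails if $\eta$ is a large constant or if $\kappa$ is unrestricted (Theorems 6.1–6.4).

Section 2 fixes the definitions. Sections 3 and 4 give the two algorithms and their analyses. Section 5 contains extensions, Section 6 the lower bounds, and Section 7 open questions. The longer proofs are in the appendices.

## 2 Setting and Definitions

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbb B_r(w)$ is the closed ball of radius $r$ around $w$, and $t_+=\max\{t,0\}$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $A^+$ is the pseudo-inverse. Let $\mathcal S=\{S\succeq0:\operatorname{tr}S\le1\}$, and let $\Pi_{\mathcal S}$ be the Frobenius projection onto it.

### 2.1 Common Definitions

Throughout, $h:\mathbb R^d\to[0,\infty]$ is proper, closed and convex. We assume that we can evaluate $h$ and take a proximal step for it within a ball. A function is $L$-smooth if its gradient is $L$-Lipschitz.

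**Definition 1** ($k$-probe). A function $f_i:\mathbb R^d\to[0,\infty)$ is *$k$-probe* if there are Borel maps $a_1,\dots,a_k$ and $\ell$ such that

$$\xi_j=\langle a_j(\xi_1,\dots,\xi_{j-1}),w\rangle\quad(j=1,\dots,k),\qquad f_i(w)=\ell(\xi_1,\dots,\xi_k).$$

The vectors $a_j$ are the *probes*. The $k\times d$ matrix whose rows are the probes used at $w$ is denoted by $A_i(w)$.

Every nonnegative loss of a linear predictor is 1-probe, with probe $x_i$. Since later probes may depend on earlier answers, the loss of a feed-forward network with $k$ neurons is $k$-probe, whatever its number of weights.

All $f_i$ in (1) are assumed to be $k$-probe. A *pass* at $w$ returns $f_i(w)$ and $A_i(w)$ for all $i$. No derivatives are needed.

### 2.2 Partial $\Sigma$-smooth

As in [5], we leave $h$ unchanged. We let the shape of the noise vary as well as its size.

**Definition 2** (Partial $\Sigma$-smooth). For $\Sigma\succ0$, the partial $\Sigma$-smooth version of $F$ is $h+\hat f_\Sigma$, where

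$$\hat f_\Sigma(w)=\mathbf E_{u\sim N(0,\Sigma)}[f(w+u)].$$

Its radius is $\sqrt{\operatorname{tr}\Sigma}$.

### 2.3 $(\eta,\kappa)$-nearly Convex Functions

**Definition 3.** Let $\eta\ge0$, $L\ge\sigma>0$ and $\kappa=L/\sigma$. The objective $F$ is *$(\eta,\kappa)$-nearly convex* if there are a convex $g:\mathbb R^d\to[0,\infty)$ and a point $w_*\in\operatorname{dom}h$ with the following properties. Write $G=h+g$ and $G_*=G(w_*)$. For all $w$ and $u$,

$$g(w)\le f(w)\le(1+\eta)g(w),\tag{2}$$

$$G(w)\ge G_*+\frac\sigma2\|w-w_*\|^2,\qquad g(w_*+u)+g(w_*-u)\le2g(w_*)+L\|u\|^2.\tag{3}$$

Condition (3) holds, for example, when $G$ is $\sigma$-strongly convex and $g$ is $L$-smooth. The algorithm knows $\sigma$ and $L$ but has no access to $g$. Note that $G\le F\le(1+\eta)G$, so $G_*\le\inf F$. For every $\eta>0$, the class contains discontinuous functions and functions with exponentially many strict local minima.

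## 3 Graduated Optimization Algorithm with Covariance Adaptation

Isotropic noise of radius $\delta$ has standard deviation only $\delta/\sqrt d$ in each direction. It cannot remove an obstacle of constant width that lies across the direction of the optimum. In this section we learn where to spend the variance.

### 3.1 CA-GOA

Given $w$ and $\Sigma\succ0$, draw $u\sim N(0,\Sigma)$ and make one pass at $w+u$. With $A_i=A_i(w+u)$, let

$$N_i=A_i^\top(A_i\Sigma A_i^\top)^+A_i,\qquad Q=\sum_{i=1}^nf_i(w+u)N_i,\qquad p=Qu.\tag{4}$$

For a linear predictor, $N_i=x_ix_i^\top/x_i^\top\Sigma x_i$. The next lemma shows that $p$ is an unbiased gradient estimate and that $Q$ bounds the non-convexity of $\hat f_\Sigma$.

**Lemma 3.1.** Suppose that $f$ has at most polynomial growth. For all $w,v\in\mathbb R^d$,

$$\hat f_\Sigma(w+v)\ge\hat f_\Sigma(w)+\langle\mathbf Ep,v\rangle-\tfrac12v^\top(\mathbf EQ)v.\tag{5}$$

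Moreover, each $\Sigma^{1/2}N_i\Sigma^{1/2}$ is an orthogonal projector of rank at most $k$. Hence

$$Q\succeq0,\qquad\langle Q,\Sigma\rangle\le kf(w+u).\tag{6}$$

**Remark 3.2.** For linear predictors with $x_i\ne0$ and $f_i\le1/n$, a single covariance works at every point. Let $S$ maximize $\sum_i\log x_i^\top Sx_i$ over $\mathcal S$. First-order optimality gives $\frac1n\sum_ix_ix_i^\top/x_i^\top Sx_i\preceq I$. For $\Sigma=\frac{\delta^2}2(S+I/d)$ we get $Q\preceq2I/\delta^2$, so $\hat f_\Sigma(w)+\|w\|^2/\delta^2$ is convex. With isotropic noise of the same radius, $Q$ can have an eigenvalue $d/\delta^2$.

In general, $Q$ changes with $w$ and $\Sigma$. By (6), it is small on average over the directions that $\Sigma$ covers. Algorithm 1 therefore moves the covariance toward $Q$ while it moves the iterate against $p$. Algorithm 2 repeats this with shrinking radii.

> **Algorithm 1: Stage$(\tilde w,R,\delta,b,T)$**
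>
> 1. Set $B=3F(\tilde w)+16bR^2/\delta^2$, $H=3dB/\delta$, $\gamma=R/(H\sqrt T)$ and $\gamma'=\delta/(H\sqrt{kT})$.
> 2. Set $w_1=\tilde w$ and $S_1=0$. For $t=1,\dots,T$:
>    - Set $y_t=(w_t-\tilde w)/R$ and $\Sigma_t=\frac{\delta^2}3(S_t+y_ty_t^\top+I/d)$.
>    - Draw $u_t\sim N(0,\Sigma_t)$ and compute $p_t,Q_t$ by (4) from a pass at $w_t+u_t$.
>    - Set $w_{t+1}=\arg\min_{w\in\mathbb B_R(\tilde w)}\{h(w)+\langle p_t,w\rangle+\frac1{2\gamma}\|w-w_t\|^2\}$.
>    - Set $S_{t+1}=\Pi_{\mathcal S}(S_t+\gamma'Q_t)$.
> 3. Return the point with the smallest $F$ among $w_1,\dots,w_T$.

> **Algorithm 2: CA-GOA, Graduated Optimization Algorithm with Covariance Adaptation**
>
> **Input:** $\tilde w_1\in\operatorname{dom}h$, constants $\sigma,L$, relative error $\alpha\in(0,1]$, absolute error $\varepsilon>0$, failure probability $\zeta\in(0,1/2)$.
>
> 1. Set $\Delta_1=F(\tilde w_1)+2\varepsilon$, $M=\lceil\log_2(\Delta_1/\varepsilon)\rceil$ and $T=\lceil(5\cdot10^4)^2d^2\kappa(\kappa+1/\alpha)^2\rceil$.
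> 2. For $m=1,\dots,M$:
>    - Set $R_m=\sqrt{2\Delta_m/\sigma}$, $b_m=\Delta_m/48$ and $\delta_m=\sqrt{b_m/L}$.
>    - Run Stage$(\tilde w_m,R_m,\delta_m,b_m,T)$ independently $\lceil\log_2(M/\zeta)\rceil$ times.
>    - Let $\tilde w_{m+1}$ be the result with the smallest $F$, and set $\Delta_{m+1}=\Delta_m/2$.
>
> **Output:** $\bar w=\tilde w_{M+1}$.

Each inner iteration uses two passes, one proximal step and $\operatorname{poly}(n,k,d)$ arithmetic operations.

### 3.2 Convergence and Complexity Analyses

We first analyze one stage. The dimension affects its length but not the condition on $\eta$.

**Lemma 3.3.** Let $g\ge0$ be convex and satisfy (2), and let $w_*$ minimize $G=h+g$. Let $\tilde w\in\operatorname{dom}h$, $\|\tilde w-w_*\|\le R$, $0<\delta\le R$, $b>0$ and $\rho=R/\delta$. Suppose that, for all $u$,

$$g(w_*+u)+g(w_*-u)\le2g(w_*)+b\left(1+\|u\|^2/\delta^2\right).\tag{7}$$

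If $0<\theta\le1/4$ and $12k\rho^2\eta\le\theta^2$, then the iterates of Algorithm 1 satisfy

$$\frac1T\sum_{t=1}^T\mathbf E[G(w_t)-G_*]\le2\theta G_*+2b+\frac{6d\rho B}{\sqrt T}.$$

The following theorem is our main result.

**Theorem 3.4.** Let $F$ be $(\eta,\kappa)$-nearly convex with $k$-probe losses, and suppose that

$$1700\sqrt{k\kappa\eta}\le\alpha\le1.$$

With probability at least $1-\zeta$, CA-GOA outputs a point $\bar w$ with

$$F(\bar w)\le(1+\alpha)G_*+\varepsilon\le(1+\alpha)\inf F+\varepsilon.$$

It makes $O\big(d^2\kappa(\kappa+1/\alpha)^2M\log(M/\zeta)\big)$ passes, where $M=\lceil\log_2(2+F(\tilde w_1)/\varepsilon)\rceil$.

*Proof.* Call stage $m$ *active* if $\Delta_m\ge\alpha G_*$. Consider the invariant

$$F(\tilde w_m)\le G_*+\Delta_m,\tag{8}$$

which holds for $m=1$. We show that an active stage preserves it with probability at least $1-\zeta/M$.

By (3), (8) and $G\le F$, we have $\|\tilde w_m-w_*\|\le R_m$. Condition (7) follows from (3), because $b_m/\delta_m^2=L$. Here $\rho^2=96\kappa$. Take $\theta=\alpha/48$. Then $12k\rho^2\eta\le\theta^2$, because $12\cdot96\cdot48^2<1700^2$.

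Since the stage is active, $F(\tilde w_m)\le2\Delta_m/\alpha$. Thus $B\le32\Delta_m(\kappa+1/\alpha)$. With our choice of $T$, Lemma 3.3 gives

$$\frac1T\sum_{t=1}^T\mathbf E[G(w_t)-G_*]\le\frac{\Delta_m}{24}+\frac{\Delta_m}{24}+\frac{\Delta_m}{24}=\frac{\Delta_m}8.$$

By Markov's inequality, with probability at least $1/2$ some iterate has $G(w_t)\le G_*+\Delta_m/4$. Since $\eta\le\alpha/8$, this iterate satisfies

$$F(w_t)\le(1+\eta)G(w_t)\le G_*+\frac{\Delta_m}4+\frac{2\eta\Delta_m}\alpha\le G_*+\frac{\Delta_m}2.$$

The repetitions reduce the failure probability to $\zeta/M$.

So all active stages succeed with probability at least $1-\zeta$. If every stage is active, then $F(\bar w)\le G_*+\Delta_{M+1}\le G_*+\varepsilon$. Otherwise, (8) at the first inactive stage gives $F(\tilde w_m)\le(1+\alpha)G_*$, and later stages never increase $F$. The number of passes follows from the values of $M$ and $T$. ∎

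If $\inf F=0$, we may take $\alpha=1$, and (3) gives $\|\bar w-w_*\|^2\le2\varepsilon/\sigma$. Thus the exact global optimum is approached at a linear rate while $\eta$ stays fixed.

## 4 Graduated Optimization Algorithm with Proximal Points

Bounded losses are often close to a smooth function that is not convex, such as the population risk. In this section $g\ge0$ is $L$-smooth and satisfies (2), but need not be convex. We again write $G=h+g$ and $G_*=\inf G$. Define

$$\Phi(w)=\min_y\{G(y)+L\|y-w\|^2\},\qquad D(w)=G(w)-\Phi(w)\ge0.$$

The decrement $D$ measures stationarity. For $h=0$, smoothness gives $D(w)\ge\|\nabla g(w)\|^2/(6L)$. Global guarantees use the following condition, with some $\kappa\ge1$:

$$D(w)\ge\frac{G(w)-G_*}{3\kappa}\qquad\text{for all }w\in\operatorname{dom}h.\tag{9}$$

For $h=0$, it follows from the Polyak–Łojasiewicz inequality $\|\nabla g\|^2\ge2(L/\kappa)(g-G_*)$.

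> **Algorithm 3: Prox-CA-GOA**
>
> **Input:** $z_1\in\operatorname{dom}h$, $L$, $\alpha$, $\varepsilon$, $\zeta$, number of steps $J$.
>
> For $j=1,\dots,J$, obtain $z_{j+1}$ by running CA-GOA from $z_j$ with $f$ replaced by $f+L\|\cdot-z_j\|^2$. Use the constants $(L,3L)$ in place of $(\sigma,L)$, errors $\alpha,\varepsilon$, and failure probability $\zeta/J$.

**Theorem 4.1.** Let $3000\sqrt{k\eta}\le\alpha\le1$. With probability at least $1-\zeta$,

$$\frac1J\sum_{j=1}^JD(z_j)\le\left(\alpha+\frac1J\right)F(z_1)+\varepsilon.$$

If (9) holds and $\alpha\le1/(6\kappa)$, then on the same event

$$F(z_{J+1})-G_*\le e^{-J/(6\kappa)}F(z_1)+6\kappa(\alpha G_*+\varepsilon).$$

Up to logarithmic factors, the algorithm makes $O(Jd^2/\alpha^2)$ passes.

*Proof.* The added quadratic is a sum of $d$ nonnegative 1-probe functions, and adding it to both $f$ and $g$ preserves (2). The function $g+L\|\cdot-z_j\|^2$ is $L$-strongly convex and $3L$-smooth. So each subproblem is $(\eta,3)$-nearly convex, with hidden optimal value $\Phi(z_j)$.

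Since $1700\sqrt3<3000$, Theorem 3.4 applies. With probability at least $1-\zeta$, for all $j$,

$$F(z_{j+1})\le(1+\alpha)\Phi(z_j)+\varepsilon\le(1+\alpha)F(z_j)-D(z_j)+\varepsilon.$$

Also $F(z_{j+1})\le F(z_j)$, because CA-GOA never increases its objective. Summing over $j$ proves the first claim.

For the second, let $e_j=F(z_j)-G_*$. By (9), $\Phi(z_j)\le G_*+(1-\frac1{3\kappa})e_j$. Therefore $e_{j+1}\le(1-\frac1{6\kappa})e_j+\alpha G_*+\varepsilon$, and iterating this inequality proves the claim. ∎

## 5 Extensions

**Additive Error.** Suppose that (2) in Definition 3 is weakened to $g\le f\le(1+\eta)g+\beta$, with $\eta=1/(1700^2k\kappa)$. Adding the constant $\beta/\eta$ to both $f$ and $g$ restores (2). Theorem 3.4 with $\alpha=1$ then gives

$$F(\bar w)\le2\inf F+O(k\kappa\beta)+\varepsilon.$$

The annealing methods of [3, 16] need no condition number, but they amplify $\beta$ by a factor of order $d$.

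**Lipschitz Functions.** On a bounded set, the growth conditions can be replaced by Lipschitz continuity.

**Corollary 5.1.** Let $h$ be the indicator of a closed convex set $\mathcal C$ of diameter at most 1, and let $\tilde w\in\mathcal C$ have $f(\tilde w)\le1$. Let $0<\varepsilon\le1/4$. Suppose that $|f-g|\le\nu\le\varepsilon^4/(48k)$ on $\mathbb R^d$ for a convex 1-Lipschitz $g$. Then $O(d^2/\varepsilon^6)$ passes give a point $\bar w\in\mathcal C$ with $\mathbf Eg(\bar w)\le\min_{\mathcal C}g+8\varepsilon$.

*Proof.* The pair $1+f$ and $1+g-\nu$ satisfies (2) with $\eta=4\nu$, and its hidden optimal value is at most 2. Apply Lemma 3.3 with $R=1$ and $\delta=b=\theta=\varepsilon$. Condition (7) holds because $2\|u\|\le\varepsilon+\|u\|^2/\varepsilon$. Since $B=O(1/\varepsilon)$, the expected average gap is at most $7\varepsilon$ for some $T=O(d^2/\varepsilon^6)$. Choosing the iterate by $f$ rather than $g$ loses at most $2\nu$. ∎

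**Corrupted Samples.** Let $\ell(\cdot\,;z)\in[0,1]$ be a $k$-probe loss with population risk $\mathcal R(w)=\mathbf E_z\ell(w;z)$.

**Corollary 5.2.** Suppose that $\mathcal R$ is $L$-smooth, that $h+\mathcal R$ satisfies (9), and that $h(z_1)=0$. Let $0<\nu\le1/4$. Take a sample whose empirical risk is uniformly within $\nu$ of $\mathcal R$, and let an adversary replace a $\nu$ fraction of it. With high probability, polynomially many passes give a point that minimizes $h+\mathcal R$ to within $O(\kappa\sqrt{k\nu})$.

*Proof.* Let $f$ be 1 plus the corrupted empirical risk, and let $g=1-2\nu+\mathcal R$. Then $g\le f\le g+4\nu\le(1+8\nu)g$ and $G_*\le F(z_1)\le2$. Set $\alpha=\varepsilon=3000\sqrt{8k\nu}$. If $\alpha>1/(6\kappa)$, the point $z_1$ already satisfies the claim. Otherwise apply Theorem 4.1 with $J=\lceil6\kappa\log(1/\alpha)\rceil$. ∎

For the robust least squares SVM (rescaled to $[0,1]$), the ramp loss and the 0–1 loss, we have $k=1$. Their superlevel sets form classes of VC dimension $O(d)$, so $O((d+\log(1/\zeta))/\nu^2)$ samples suffice. When individual gradients exist and have bounded covariance, robust gradient methods such as [7] have a better dependence on $\nu$. Corollary 5.2 requires neither property.

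## 6 Lower Bounds

We now examine the factors that enter Theorem 3.4. All instances have $h=0$. In the query bounds, the output counts as a query.

### 6.1 Influence Factors of CA-GOA

**Access to the probes.** The first two bounds use the hidden-direction method of [18, 20].

**Theorem 6.1.** Let $0<\eta\le1$ and $r\ge1$. There is a distribution on infinitely differentiable $(\eta,1)$-nearly convex objectives with $k=1$ and $\min F=0$ that has the following property. An algorithm making $q$ queries in $\mathbb B_r(0)$ for the value and derivatives of $F$ finds a point with $F<1$ with probability at most

$$2q\exp\left(-\frac{\eta^2d}{512r^2}\right).$$

In particular, GradOpt and the basic forms of SVRG-GOA and PSVRG-GOA need $e^{\Omega(\eta^2d)}$ queries on these instances, when they are run on the unit ball with gradients of the whole sum.

**Number of probes $k$.** Even when the probes are visible, the tolerance must decrease with $k$.

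**Theorem 6.2.** Let $d\ge k\ge2$, $\kappa\ge1$ and $0<\eta\le1$. There is a distribution on $(\eta,\kappa)$-nearly convex objectives with $k$-probe losses and $\min F=0$ that has the following property. An algorithm making $q$ passes, at arbitrary points, finds a point with $F<1$ with probability at most

$$2q\exp\left(-\frac{k\min\{\kappa\eta^2,\eta\}}{128}\right).$$

**Size of $\eta$.** In the next two theorems, the algorithm receives explicit formulas for all the losses.

**Theorem 6.3.** There is an absolute constant $\eta_1$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm finds $w$ with $\|w-w_*\|<1/2$ for every $(\eta_1,1)$-nearly convex objective with piecewise quadratic 1-probe losses and $\min F=0$.

**Condition number $\kappa$.** The planted clique conjecture implies that no randomized polynomial-time test distinguishes, with both error probabilities below $1/3$, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/3}\rceil$ random vertices.

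**Theorem 6.4.** Assume this conjecture, and fix any constants $\eta>0$ and $C\ge1$. No randomized polynomial-time algorithm finds $w$ with $f(w)\le C\inf f$ for every sum of piecewise linear 1-probe losses that satisfies (2) for some convex $g$.

Thus condition (3) cannot simply be dropped.

### 6.2 Comparison with Related Algorithms

Table 1 lists the relative error that can be tolerated in polynomial time when $\kappa=O(1)$ and $\min F=0$.

**Table 1.** Tolerated relative error.

| Objective | Method | Tolerance |
|---|---|---|
| general | simulated annealing [16] | $\tilde\Omega(1/d)$ |
| general | any method (Theorem 6.2 with $k=d$; compare [18, 20]) | $\tilde O(1/\sqrt d)$ |
| 1-probe sum | any black-box method with bounded queries (Theorem 6.1) | $\tilde O(1/\sqrt d)$ |
| $k$-probe sum | **CA-GOA** (Theorem 3.4) | $\Omega(1/k)$ |
| 1-probe sum | any method, unless NP = RP (Theorem 6.3) | $O(1)$ |

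For linear models, the last two rows match. Suppose that a sum of nonnegative losses satisfies

$$\|w-w_*\|^2\le F(w)\le K\|w-w_*\|^2.$$

Then locating $w_*$ takes polynomial time for $K\le K_0$ and is NP-hard under randomized reductions for $K\ge K_1$, where $1<K_0<K_1$ are absolute constants.

## 7 Discussion

We have given a global guarantee for graduated optimization under an assumption on the objective rather than on its smoothed versions. Once the smoothing covariance is learned, the admissible non-convexity depends on the number of inner products per sample and not on the number of parameters. The constants and the running time are not optimized, and we report no experiments.

Some questions are left open:

- For $\kappa\le k$, the best tolerance lies between $\Omega(1/(k\kappa))$ and $\tilde O(1/\sqrt{k\kappa})$. What is the correct exponent?
- Our proofs assume (2) on all of $\mathbb R^d$. What is possible when it holds only on the decision set?
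- Can the number of passes, and not only the tolerance, be made nearly independent of $d$?

## References

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[3] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.

[4] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[5] L. Chen, S. Zhou and Z. Zhang. Stochastic variance reduction gradient for a non-convex problem using graduated optimization. arXiv:1707.02727, 2017.

[6] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.

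[8] Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[9] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[11] Z. Friggstad, K. Khodamoradi and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. *SODA*, 2019. arXiv:1807.05443.

[12] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9, 2001.

[13] E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.

[14] C. Jin, L. T. Liu, R. Ge and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

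[15] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.

[16] O. Mangoubi and N. K. Vishnoi. Convex optimization with unbounded nonconvex oracles using simulated annealing. *COLT*, 2018.

[17] O. Paradise. Smooth and strong PCPs. *ITCS*, 2020.

[18] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.

[19] N. Sato and H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization. arXiv:2311.08745, 2023.

[20] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.

[21] A. Starnes, G. Zhang, V. Reshniak and C. Webster. Anisotropic Gaussian smoothing for gradient-based optimization. arXiv:2411.11747, 2024.

[22] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

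[23] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[24] H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052, 2022.

[25] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

[26] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Lemma 3.1

Fix $i$ and write $u=\Sigma^{1/2}z$ with $z\sim N(0,I)$. Let $a_j$ and $\xi_j$ be the probes and answers of $f_i$ at $w+u$. Let $\mathcal F_j$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_j$. Let $P_j$ be the orthogonal projector onto the span of $\Sigma^{1/2}a_1,\dots,\Sigma^{1/2}a_j$, with $P_0=0$.

We claim that $P_j$ and $P_jz$ are $\mathcal F_j$-measurable, and that $(I-P_j)z$ has conditional law $N(0,I-P_j)$ given $\mathcal F_j$. This is clear for $j=0$.

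Assume the claim for $j-1$ and condition on $\mathcal F_{j-1}$. Then $a_j$ and $P_j$ are fixed. The vectors $(P_j-P_{j-1})z$ and $(I-P_j)z$ are projections of $(I-P_{j-1})z$ onto orthogonal subspaces, so they are independent Gaussians. Furthermore,

$$\xi_j=\langle a_j,w\rangle+\langle\Sigma^{1/2}a_j,P_{j-1}z\rangle+\langle\Sigma^{1/2}a_j,(P_j-P_{j-1})z\rangle.$$

The first two terms are fixed, and the range of $P_j-P_{j-1}$ is spanned by $(I-P_{j-1})\Sigma^{1/2}a_j$. Hence $\xi_j$ and $(P_j-P_{j-1})z$ determine each other. This proves the claim for $j$.

Now let $P=P_k=\Sigma^{1/2}N_i\Sigma^{1/2}$ and $c=\Sigma^{-1/2}v$. The value $f_i(w+u)$ is $\mathcal F_k$-measurable. We shift the Gaussian measure and then condition on $\mathcal F_k$:

$$\begin{aligned}
\mathbf Ef_i(w+v+u)&=\mathbf E\left[f_i(w+u)\,e^{\langle c,z\rangle-\|c\|^2/2}\right]\\
&=\mathbf E\left[f_i(w+u)\,e^{\langle c,Pz\rangle-\|Pc\|^2/2}\right]\\
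&=\mathbf E\left[f_i(w+u)\,e^{v^\top N_iu-v^\top N_iv/2}\right]\\
&\ge\mathbf E\left[f_i(w+u)\left(1+v^\top N_iu-\tfrac12v^\top N_iv\right)\right].
\end{aligned}$$

The last line uses $f_i\ge0$ and $e^x\ge1+x$. All terms are integrable, because $0\preceq N_i\preceq\Sigma^{-1}$ and $f_i\le f$ has polynomial growth. Summing over $i$ gives (5). Finally, $\langle N_i,\Sigma\rangle=\operatorname{tr}P\le k$ gives (6). ∎

## Appendix B. Proof of Lemma 3.3

Let $\mathbf E_t$ denote expectation over $u_t$ given the past. By construction,

$$\operatorname{tr}\Sigma_t\le\delta^2,\qquad\Sigma_t\succeq\frac{\delta^2}{3d}I,\qquad\|w_t-w_*\|\le2R.$$

The hypotheses also give $\eta\le\theta/48\le1/192$.

**Step 1: moments.** By (2), (7) and $g\ge0$,

$$f(w_t+u)\le(1+\eta)\left[2g(w_*)+b\left(1+8\rho^2+2\|u\|^2/\delta^2\right)\right].$$

In particular, $f$ has polynomial growth. Minkowski's inequality in an eigenbasis of $\Sigma_t$ gives $(\mathbf E_t\|u_t\|^8)^{1/4}\le105^{1/4}\delta^2<3.25\,\delta^2$. Since $g(w_*)\le G_*\le F(\tilde w)$ and $\rho\ge1$,

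$$\left(\mathbf E_tf(w_t+u_t)^4\right)^{1/4}\le(1+\eta)\left[2F(\tilde w)+15.5\,b\rho^2\right]\le B.$$

Write $u_t=\Sigma_t^{1/2}z$. The projector property in Lemma 3.1 gives $\|N_iu_t\|\le\sqrt{3d}\,\|z\|/\delta$ and $\|N_i\|_{\mathrm F}\le3d\sqrt k/\delta^2$. By the Cauchy–Schwarz inequality and $\mathbf E\|z\|^4\le3d^2$,

$$\mathbf E_t\|p_t\|^2\le H^2,\qquad\mathbf E_t\|Q_t\|_{\mathrm F}^2\le kH^2/\delta^2.\tag{10}$$

**Step 2: one iteration.** Let $s=\theta/(6k\rho^2)\in(0,1)$, so that $\eta/s\le\theta/2$. Let $v_t=w_*-w_t$ and $J_t=\hat f_{\Sigma_t}(w_t)$.

The function $\hat g_{\Sigma_t}$ is convex. By Jensen's inequality and (2), $g(w_t)\le\hat g_{\Sigma_t}(w_t)\le J_t$. By (7) and the symmetry of the noise, $\hat g_{\Sigma_t}(w_*)\le g(w_*)+b$. Hence

$$\hat f_{\Sigma_t}(w_t+sv_t)\le(1+\eta)\left[(1-s)J_t+s(g(w_*)+b)\right].$$

Compare this with (5) for the shift $sv_t$, and divide by $s$:

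$$\left(1-\frac\theta2\right)J_t\le(1+\eta)(g(w_*)+b)+\mathbf E_t\left[\langle p_t,w_t-w_*\rangle+\frac s2v_t^\top Q_tv_t\right].\tag{11}$$

Let $y_*=(w_*-\tilde w)/R$ and $S_*=y_*y_*^\top\in\mathcal S$. Then $v_t=R(y_*-y_t)$. Since $Q_t\succeq0$ and $S_t+y_ty_t^\top\preceq3\Sigma_t/\delta^2$, (6) gives

$$\begin{aligned}
\frac s2v_t^\top Q_tv_t&\le sR^2\langle Q_t,S_*+y_ty_t^\top\rangle\\
&\le sR^2\langle Q_t,S_*-S_t\rangle+3s\rho^2\langle Q_t,\Sigma_t\rangle\\
&\le sR^2\langle Q_t,S_*-S_t\rangle+\frac\theta2f(w_t+u_t).
\end{aligned}$$

Substitute this into (11), add $h(w_t)$ to both sides, and use $h\ge0$ and $J_t\ge g(w_t)$. We obtain

$$(1-\theta)G(w_t)\le(1+\eta)(G_*+b)+\mathbf E_t[r_t+sR^2r_t'],\tag{12}$$

where

$$r_t=\langle p_t,w_t-w_*\rangle+h(w_t)-h(w_*),\qquad r_t'=\langle Q_t,S_*-S_t\rangle.$$

**Step 3: regrets.** The problem defining $w_{t+1}$ is $1/\gamma$-strongly convex, and $w_*$ is feasible for it. Together with Young's inequality, this yields

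$$\langle p_t,w_t-w_*\rangle+h(w_{t+1})-h(w_*)\le\frac{\|w_t-w_*\|^2-\|w_{t+1}-w_*\|^2}{2\gamma}+\frac\gamma2\|p_t\|^2.$$

Since $\Pi_{\mathcal S}$ is non-expansive,

$$r_t'\le\frac{\|S_t-S_*\|_{\mathrm F}^2-\|S_{t+1}-S_*\|_{\mathrm F}^2}{2\gamma'}+\frac{\gamma'}2\|Q_t\|_{\mathrm F}^2.$$

Sum over $t$ and use (10), $h\ge0$ and $\|S_*\|_{\mathrm F}\le1$:

$$\sum_{t=1}^T\mathbf Er_t\le h(\tilde w)+RH\sqrt T,\qquad\sum_{t=1}^T\mathbf Er_t'\le\frac{H\sqrt{kT}}\delta.$$

Here $h(\tilde w)\le B/3\le RH/9$, and $sR^2\sqrt k/\delta=\theta\delta/(6\sqrt k)\le R/24$. Therefore

$$\sum_{t=1}^T\mathbf E[r_t+sR^2r_t']\le\frac43RH\sqrt T=4d\rho B\sqrt T.$$

Average (12) over $t$ and divide by $1-\theta$. The lemma follows from $(1+\eta)/(1-\theta)\le1+2\theta\le2$ and $4/(1-\theta)\le6$. ∎

## Appendix C. Proofs of Theorems 6.1 and 6.2

We use three facts.

1. If $0<\eta\le1$ and $|f-g|\le\eta g/3$, then (2) holds with $(1-\eta/3)g$ in place of $g$. This rescaling does not change $\kappa$.
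2. If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $e$ is a fixed unit vector, then $\Pr(|\langle v,e\rangle|\ge t)\le2e^{-dt^2/2}$ [2].
3. Suppose that the oracle for a random instance agrees with the oracle for a fixed function $f_0\ge1$ on a random set. Suppose also that each admissible query lies outside this set with probability at most $\pi$. Then $q$ queries find a value below 1 with probability at most $q\pi$. To see this, fix the random bits of the algorithm and take a union bound over the queries it makes on $f_0$.

*Proof of Theorem 6.1.* Let $v$ be a uniform unit vector and $\theta=\eta/8$. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to 1 on $[-\theta/2,\theta/2]$ and to 0 outside $[-\theta,\theta]$. Define

$$g(w)=\|w-v\|^2,\qquad f(w)=g(w)+2\langle v,w\rangle\,\chi(\langle v,w\rangle).$$

In an orthonormal basis containing $v$, the function $f$ is a sum of $d-1$ squared coordinates and the term $(t-1)^2+2t\chi(t)$, where $t=\langle v,w\rangle$. That term lies between $(t-1)^2$ and $t^2+1$. So all terms are nonnegative and 1-probe, and $f(v)=0$.

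Wherever $f\ne g$, we have $g\ge(1-\theta)^2$ and $|f-g|\le2\theta\le\eta g/3$. By Fact 1, $f$ is $(\eta,1)$-nearly convex. On the open slab $|\langle v,w\rangle|<\theta/2$, we have $f(w)=1+\|w\|^2$. Facts 2 and 3 finish the proof. ∎

*Proof of Theorem 6.2.* First let $d=k$ and $n=1$. Every nonnegative Borel function is then $k$-probe with the coordinate vectors as probes, so a pass reveals only its value.

Let $v$ be a uniform unit vector and $\theta=\frac18\min\{\eta\sqrt\kappa,\sqrt\eta\}$. Define

$$\psi(w)=\max\{\langle a,w\rangle:\|a\|\le1,\ |\langle a,v\rangle|\le\theta\},$$

$$g(w)=\|w-v\|^2+(\kappa-1)(\psi(w)-\theta)_+^2.$$

The function $\psi$ is convex and 1-Lipschitz, and $\psi(v)=\theta$. Hence $g$ is convex and $\|w-v\|^2\le g(w)\le\kappa\|w-v\|^2$.

On the set $W=\{w:|\langle v,w\rangle|\le\theta\|w\|\}$ we have $\psi(w)=\|w\|$. Let $f=g$ outside $W$, and on $W$ let $f$ equal

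$$f_0(w)=1+\|w\|^2+(\kappa-1)(\|w\|-\theta)_+^2.$$

For $w\in W$ and $t=(\|w\|-\theta)_+$,

$$|f-g|=2|\langle v,w\rangle|\le2\theta t+2\theta^2\le\left(\frac\theta{\sqrt\kappa}+2\theta^2\right)(1+\kappa t^2)\le\frac\eta4f.$$

Thus $|f-g|\le\eta g/3$, and Facts 1–3 give the bound. For $d>k$, add the 1-probe losses $w_j^2$ with $j>k$ to both $f$ and $g$. ∎

## Appendix D. Proof of Theorem 6.3

Paradise's smooth and strong canonical PCPs [17], combined with [23], establish Hypothesis 1 of [11]. We use it in the following form. There is a constant $K\ge1$ such that, unless NP = RP, no randomized polynomial-time algorithm finds the satisfying assignment of every CNF formula with these properties:

- Each clause has at most $K$ literals, and each variable occurs at most $K$ times.
- There is exactly one satisfying assignment $w_*\in\{0,1\}^d$.
- Every $x\in\{0,1\}^d$ violates at least $\|x-w_*\|^2/K$ clauses.

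For a clause $C$, let $a_C(w)$ be the sum of $w_j$ over its positive literals and of $1-w_j$ over its negative literals. By the Cauchy–Schwarz inequality,

$$\sum_C(a_C(w)-a_C(w'))^2\le K^2\|w-w'\|^2.\tag{13}$$

Consider the following sum of 1-probe losses:

$$f(w)=\sum_{j=1}^d\min\{w_j^2,(w_j-1)^2\}+\sum_C(1-a_C(w))_+^2.$$

Since $a_C(w_*)\ge1$, (13) gives $f(w)\le(1+K^2)\|w-w_*\|^2$.

For the lower bound, let $x$ be a Boolean point nearest to $w$. The first sum in $f$ equals $\|w-x\|^2$. By (13), the number of clauses violated by $x$ is

$$\sum_C(1-a_C(x))_+^2\le2\sum_C(1-a_C(w))_+^2+2K^2\|w-x\|^2\le2K^2f(w).$$

Therefore

$$\|w-w_*\|^2\le2\|w-x\|^2+2\|x-w_*\|^2\le(2+4K^3)f(w).$$

So Definition 3 holds with $g(w)=\|w-w_*\|^2/(2+4K^3)$, $\kappa=1$ and $1+\eta_1=(1+K^2)(2+4K^3)$. Rounding any point at distance less than $1/2$ from $w_*$ gives the satisfying assignment. ∎

## Appendix E. Proof of Theorem 6.4

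We may assume $\eta\le1$ and that $\eta$ and $C$ are rational. Set $\beta=1/(4C)$ and $\tau=\beta\eta/3$. Choose a constant integer $l\ge2$ such that

$$\left(1+2^{-(l-1)/2}/\tau\right)^l-1\le\tau/4.$$

Let $r=\lceil N^{1/3}\rceil$ and $m=\binom rl$. Let $Z$ be the planted clique, with $Z=\emptyset$ if there is none. We condition on $Z$.

**Step 1: small sets contain few other cliques.** We claim that, with probability $1-o(1)$, every vertex set $U$ with $|U|\le r/\tau$ contains at most $\tau m$ cliques of size $l$ that are not subsets of $Z$.

Fix $U$. An $l$-set with $j$ vertices outside $Z$ contains at least $j(l-1)/2$ pairs whose edges are random. For large $N$, the expected count is therefore at most

$$\sum_{j=1}^l\frac{r^{l-j}}{(l-j)!}\frac{(r/\tau)^j}{j!}2^{-j(l-1)/2}\le\frac\tau4\cdot\frac{r^l}{l!}\le\frac{\tau m}2.$$

The count depends on $O(r^2)$ independent edges, each of which changes it by $O(r^{l-2})$. By McDiarmid's inequality, it exceeds $\tau m$ with probability $e^{-\Omega(r^2)}$. There are $e^{O(r\log N)}$ sets $U$, so the claim follows. From now on, assume that it holds.

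**Step 2: a nearly affine function on a polytope.** Let $w$ have a coordinate $x_a$ for each vertex $a$ and a coordinate $X_S$ for each $l$-clique $S$. Its dimension $d$ is polynomial in $N$. Let $\mathcal K$ be the polytope defined by

$$0\le x_a\le1,\qquad\sum_ax_a\le r,\qquad0\le X_S\le x_a\ \ (a\in S),\qquad\sum_SX_S=m.$$

If a clique is planted, then $\mathcal K$ contains the indicator vector of $Z$ and its $l$-subsets. So if $\mathcal K$ is empty, which can be checked by linear programming, we answer "not planted". Otherwise define

$$f_0(w)=\frac1m\sum_S\min\{|X_S|,\tau\},\qquad g_0(w)=1-\frac1m\sum_{S\subseteq Z}X_S.$$

On $\mathcal K$ we have $g_0\ge0$ and

$$f_0-g_0=\frac1m\sum_{S\subseteq Z}\min\{X_S,\tau\}-\frac1m\sum_{S\not\subseteq Z}(X_S-\tau)_+.$$

The first term lies in $[0,\tau]$. So does the second, by Step 1: if $X_S>\tau$, then $S$ lies in $U=\{a:x_a>\tau\}$, which has at most $r/\tau$ elements, and $X_S\le1$. Thus $|f_0-g_0|\le\tau$ on $\mathcal K$.

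**Step 3: extension to $\mathbb R^d$.** Write $\mathcal K=\{w:Aw\le c\}$, where $A$ has entries in $\{0,\pm1\}$, and let $V(w)=\sum_j((Aw-c)_j)_+$. This is a sum of convex 1-probe losses.

The sensitivity theorem of [6] states the following. If $A$ is integral with all subdeterminants at most $\Delta$ in absolute value, and $\mathcal K\ne\emptyset$, then every $w$ is within $\ell_\infty$-distance $d\Delta\max_j((Aw-c)_j)_+$ of $\mathcal K$. Here $\Delta\le d!$. So the $\ell_1$-distance from $w$ to $\mathcal K$ is at most $\tau\Lambda V(w)/2$, where $\Lambda=2d^2d!/\tau$ has polynomially many bits.

Both $f_0$ and $g_0$ are 1-Lipschitz in the $\ell_1$ norm. Hence, on all of $\mathbb R^d$,

$$|f_0-g_0|\le\tau(1+\Lambda V),\qquad g_0\ge-\Lambda V/2.$$

Set

$$f=\beta+f_0+\Lambda V,\qquad g=\beta+g_0+\Lambda V.$$

The function $f$ is a sum of nonnegative piecewise linear 1-probe losses, and it is computed from the graph alone. The function $g$ is convex and $g\ge\beta(1+\Lambda V)$. Therefore $|f-g|\le(\tau/\beta)g=\eta g/3$, and (2) holds by Fact 1 of Appendix C.

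**Step 4: the test.** If a clique is planted, its indicator vector gives $\inf f\le\beta+\tau\le2\beta$. A $C$-approximate minimizer then has $f\le1/2$. If no clique is planted, then $g\ge1$, so $f\ge2/3$ everywhere. Running the assumed algorithm a constant number of times and checking whether it finds a value at most $1/2$ therefore distinguishes the two cases. This contradicts the conjecture. ∎
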